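\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\odd}{\operatorname{odd}}
\newtheorem*{theorem}{Theorem}

\begin{document}
\title[The FSMG with real histories]{The Full Strategy Minority Game with real histories: limit shape, near resets and variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Full Strategy Minority Game ($FSMG$), the size of the crowds is governed by the number $n_o$ of states that have appeared an odd number of times. When the state is the real history of the last $m$ outcomes, the law of $n_o$ has been obtained only by simulation. We determine it as $\HH=2^m\to\infty$, for two strategies per agent, zero initial scores, fair tie-breaking and a uniformly random initial state. The fraction $n_o/\HH$ repeats a parabolic arch with period $2\HH$. At the end of a period all scores are tied with probability exactly $1/\HH$. Typically $n_o$ falls only to order $\sqrt{\HH}$, and on this scale it converges to a process built from the records of a planar Poisson process. As a consequence, the variance of the attendance, divided by the squared number of agents, is $(\log 2\HH+\gamma+o(1))/(16\pi\HH)$. The proofs rest on an exact decomposition of the game into independent random shift registers. They do not cover the ordinary Minority Game with a fixed random population.
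\end{abstract}

\maketitle

\section{Introduction}

The Minority Game ($MG$) of Challet and Zhang \cite{CZ} is a repeated game in which $N$ agents choose between $0$ and $1$, and the less crowded side wins. Before each round the agents see a \emph{state} $\mu\in\{0,1\}^m$, so that there are $\HH=2^m$ states. A \emph{strategy} prescribes a side for each state, and it scores a point whenever it prescribes the winning side. Each agent holds two strategies and follows the one with the higher score. Throughout this work the scores start at zero and all ties, in the scores or in the vote, are settled by fair coins.

The main observable is $\sigma^2$, the mean square deviation from $N/2$ of the number of agents choosing $1$, averaged over time and over realizations. It depends on how the state is updated. In the \emph{standard} rule, $\mu$ is the string of the last $m$ winning sides. It can also be drawn at random in each round \cite{Cav}, or run periodically through all its values \cite{HL}. When $\HH/N$ is small, the outcome on an even appearance of a state tends to reverse the outcome on its previous appearance. This is the period two dynamics \cite{Man}.

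The Full Strategy Minority Game ($FSMG$) has one agent for each unordered pair of strategies, equal or not \cite{CC,ACGM}. Let $\NN$ be the number of these agents, and let $n_o(t)$ be the number of states that have appeared an odd number of times in the first $t$ rounds. All scores are tied exactly when $n_o=0$. Acosta, Caridi, Guala and Marenco \cite[Section 2.3]{ACGM} proved the following.
\begin{itemize}
\item On an odd appearance, the agents who do not toss a coin split evenly. The outcome is therefore a fair coin, independent of the past.
\item On an even appearance the outcome is always reversed. The agents who do not toss a coin have an imbalance of $\NN\sqrt{w(n_o)}/(1+2^{-\HH})$, where $w(n)=\bigl(4^{-n}\binom{2n}{n}\bigr)^2$.
\end{itemize}
Let $\Omega$ be the long-run mean, over all rounds, of the variable that equals $w(n_o)$ on even appearances and $0$ on odd ones. It follows that
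\begin{equation}\label{sigma}
\frac{\sigma^2_{FSMG}}{\NN^2}=\frac{\Omega}{4(1+2^{-\HH})^2}+O\Bigl(\frac1\NN\Bigr),
\qquad
\frac{\sigma_N^2}{N}=\frac14+\frac{(N-1)\,\Omega}{4(1+2^{-\HH})^2}.
\end{equation}
Here $\sigma_N^2$ refers to a sample of $N$ agents, drawn with replacement, whose scores follow the outcomes of the $FSMG$. It is the approximation to the $MG$ proposed in \cite[Section 3.2]{ACGM}. Everything thus depends on the long-run law $p_{\rm even}$ of $n_o$ at even appearances, written $p(n_o|\mu_p\equiv e)$ in that paper. This law is explicit for the random and periodic rules, which give $\Omega\sim1/(\pi\HH)$ and $\Omega\sim\log\HH/(2\pi\HH)$ respectively. For the standard rule it was simulated.

The standard rule has been studied from several directions. Challet and Marsili \cite{CM} described it as a walk on the De Bruijn graph, and Coolen \cite{Coo} developed a generating functional analysis. Eulerian circuits of the graph were related to the quasi-periodicity of the game in \cite{JHJ,WW,ACGM2}. Ho et al.\ \cite{Ho} found numerically that real histories increase the variance. Their explanation was that the scores are very likely to be tied again every $2\HH$ rounds. Hung and Liaw \cite{HL} measured the increase by an \emph{effective memory}, for which they fitted the value $0.384m+0.742$ in the range $4\le m\le10$. To our knowledge, no limit law for $n_o$ has been obtained under the standard rule.

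In this paper we ask how close the $FSMG$ really comes to resetting itself, and what it does between one attempt and the next. Let $\Pi$ be a Poisson process of unit intensity on $(0,\infty)^2$, and put
\[
Y(s)=\min_{(x,y)\in\Pi}\max(2x-s,\,2y+s),\qquad s\in\mathbb R .
\]

\begin{theorem}
Consider the $FSMG$ with the standard updating rule and a uniformly random initial state. All limits are taken as $m\to\infty$, uniformly in $k\ge1$.
\begin{enumerate}
\item[(i)] For every $m\ge1$, the events $\{n_o(2\HH k)=0\}$, $k\ge1$, are independent and have probability $1/\HH$.
\item[(ii)] Let $\tau$ be the fractional part of $t/2\HH$. Then
\[
\max_{|t-2\HH k|\le\HH}\bigl|n_o(t)/\HH-2\tau(1-\tau)\bigr|\to0\quad\text{in probability.}
\]
Under $p_{\rm even}$, the law of $n_o/\HH$ converges to the law with density $(1-2x)^{-1/2}$ on $(0,1/2)$.
\item[(iii)] The process $s\mapsto n_o(2\HH k+\lfloor s\sqrt{2\HH}\rfloor)/\sqrt{2\HH}$ converges in law to $Y$, for uniform convergence on compact sets. In particular, $\PP(n_o(2\HH k)>z\sqrt{\HH})\to\exp(-z^2/8)$ for $z\ge0$.
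\item[(iv)] With $\gamma$ the Euler--Mascheroni constant, $4\pi\HH\,\Omega=\log2\HH+\gamma+o(1)$. Hence
\[
\frac{\sigma^2_{FSMG}}{\NN^2}=\frac{\log2\HH+\gamma+o(1)}{16\pi\HH},\qquad
\frac{\sigma_N^2}{N}=\frac14+\frac{N-1}{16\pi\HH}\bigl(\log2\HH+\gamma+o(1)\bigr).
\]
\end{enumerate}
\end{theorem}

The game is therefore asymptotically periodic on the scale $\HH$, although exact resets are rare. Its typical distance $\sqrt\HH$ from a reset is the reason why the logarithm has half the coefficient found for the periodic rule.

The walk performed by the state has a hidden local memory in the sense of \cite{KLS}. Section \ref{walk} splits it into levels, by a counting argument of the kind used for rotor walks \cite{PDDK,HLMPPW}, and shows that each level follows an independent random shift register. Section \ref{reg} contains the estimates that we need for such registers. It uses the comparison with coin tossing introduced by Arratia, Canfield and Hales \cite{ACH}, who found the limit law of the longest cycles. Our problem depends instead on the cycles of length about $\sqrt\HH$. Section \ref{back} returns to the game.

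\section{The FSMG with the standard updating rule}\label{walk}

\subsection{The game as a walk}

The vertices of the De Bruijn graph are the states. Its $2\HH$ edges are the words of length $m+1$, each going from its prefix (the tail) to its suffix (the head). The successive states $\mu_0,\mu_1,\dots$ form a walk on this graph. Let $f_t(e)$ count the traversals of $e$ in the first $t$ steps. The counts of the two exits of a vertex differ by at most one, and $n_o(t)$ is the number of vertices at which they differ. The position and these differences form a finite Markov chain, so the long-run means used above exist.

For a function $g$ on the edges, let $gP(e)$ be the mean of $g$ over the two edges that enter the tail of $e$. The operator $P$ contracts both $\ell^1$ and $\ell^\infty$, and $gP^{m+1}$ is the mean of $g$ over all edges. With $g_t=f_t-f_tP$ we get
\begin{equation}\label{tele}
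f_t-\frac t{2\HH}=\sum_{j=0}^m g_tP^j .
\end{equation}
Arrivals and departures agree at every vertex, except for one unit at $\mu_0$ and at $\mu_t$. Hence $\|g_t\|_\infty\le1$ and $\|g_t\|_1\le n_o(t)+2$. For $t=2\HH k+s$ with $|s|\le\HH$, the left side of \eqref{tele} has $\ell^1$ norm at least $|s|$, because $f_t$ takes integer values. Therefore
\begin{equation}\label{det}
|f_t(e)-k|\le m+1,\qquad |s|\le(m+1)(n_o(t)+2).
\end{equation}

Suppose that $n_o(t)=0$ at $t=2\HH k$. Then $2g_t$ is the indicator of the exits of $\mu_0$ minus the indicator of the exits of $\mu_t$. For $j\le m$, the operator $P^j$ sends each of these indicators to a function with values in $\{0,2^{-j}\}$. So \eqref{tele} gives $|f_t-k|<1$, and we conclude that
\begin{equation}\label{zero}
n_o(2\HH k)=0\iff f_{2\HH k}\equiv k .
\end{equation}

\subsection{Levels of the walk}

A step has \emph{level} $k$ if it is the $k$th traversal of its edge. Equivalently, it is departure number $2k-1$ or $2k$ from its tail. Let $S_k=S_k(t)=\{e:f_t(e)\ge k\}$. For a set $S$ of edges, let $\odd(S)$ be the number of vertices with exactly one exit in $S$. Then
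\begin{equation}\label{sumlevels}
t=\sum_{k\ge1}|S_k|,\qquad n_o(t)=\sum_{k\ge1}\odd(S_k).
\end{equation}

Assume that the step about to be taken has level greater than $k$, and consider the flow $\min(f_t,k)$. At a vertex with $d$ departures and $a$ arrivals, its outflow is $\min(d,2k)$ and its inflow is at most $\min(a,2k)$. We have $a\le d$ except at $\mu_t$, where $d\ge2k$. So the inflow never exceeds the outflow. The totals agree, and hence $\min(f_t,k)$ is balanced at every vertex.

In particular, $\min(f_t,k-1)$ is balanced just before each step of level at least $k$, and such a step does not change it. The steps of lower level between two such steps, or before the first one, must then form a closed walk. It follows that \emph{the steps of level at least $k$, taken in order, form a walk starting at $\mu_0$}.

The first step of this walk has level $k$. If a step of level $k$ ends at a vertex that still has an exit outside $S_k$, the next step of this walk also has level $k$. Finally, a trail of unused edges in a balanced graph can get stuck only at its starting point. These remarks give the first of two facts.
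\begin{enumerate}
\item[(L1)] The steps of level $k$ form a succession of closed trails, each of which goes on until it gets stuck. The first one starts at $\mu_0$. No step of higher level occurs before the first trail, or while a trail is in progress.
\item[(L2)] Every later trail starts at the head of an earlier step of higher level. This vertex has already been left at level $k$.
\end{enumerate}
For (L2), look at the preceding step of level at least $k$. It ends where the new trail starts. It cannot have level $k$, since the previous trail was stuck. Its edge thus lies in $S_k$, which at that moment is a union of closed trails.

\subsection{Shift registers and exact resets}

A \emph{register} is a permutation $\rho$ of the edges such that $\rho e$ starts where $e$ ends. It amounts to a \emph{switch} at each vertex, which matches the two entrances with the two exits. In a random register the switches are independent and fair. A \emph{segment} is a sequence of distinct edges $e,\rho e,\dots,\rho^je$.

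Take independent random registers $\rho_1,\rho_2,\dots$, independent of $\mu_0$. Given $\mu_0$, take also independent uniform exits $e_1,e_2,\dots$ of $\mu_0$. We use them to generate the game. The first departure of level $k$ from $\mu_0$ is $e_k$. By (L2), the first departure of level $k$ from any other vertex continues a trail, which has arrived along some edge $e$. Let this departure be $\rho_ke$. The switch involved has not been consulted before, so the choice is a fair coin independent of the past, as required.

The second departure takes the remaining exit, and so it agrees with $\rho_k$ too. The first trail of level $k$ thus consists of two segments from $\mu_0$ to $\mu_0$, which together make up the cycles of $\rho_k$ through $\mu_0$. Every later trail is a cycle of $\rho_k$. Call a set $S$ \emph{almost invariant} under $\rho$ if $|S\setminus\rho S|\le2$. This property passes to the complement $S^c$. We have shown that $S_k(t)$ is almost invariant under $\rho_k$ at all times.

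By (L1), (L2) and \eqref{zero}, $n_o(2\HH k)=0$ holds exactly when the first trail of level $k$ is Eulerian. The graph has $2^{\HH-m-1}$ Eulerian circuits \cite{dB}, and each passes twice through $\mu_0$. A given Eulerian trail from $\mu_0$ has probability $2^{-\HH}$. So the event has probability $2^{-m}$, whatever $\mu_0$ is. Given $\mu_0$, it depends only on $(\rho_k,e_k)$. This proves part (i).

The same construction describes the passage from one level to the next. Let $x_a$ be the tail of $\rho_{k+1}^ae_{k+1}$. For a cycle $C$ of $\rho_k$, of length $|C|$, put
\begin{equation}\label{defR}
T(C)=\min\{a\ge0:x_a\text{ lies on }C\},\qquad R(a)=\sum_{C:\,T(C)>a}|C|,
\end{equation}
with $\min\emptyset=\infty$. Suppose that $x_1,\dots,x_a$ differ from $\mu_0$, and stop the game just before step number $a+1$ of level $k+1$. Then $S_k$ is a union of cycles of $\rho_k$, and it contains both exits of $x_0,\dots,x_a$. By (L2), each of these cycles meets one of these vertices. Hence $|S_k^c|=R(a)$ at that moment. Write $A_t=|S_{k+1}(t)|$ and $B_t=|S_k(t)^c|$. Since $A_t$ increases and $B_t$ decreases, we obtain
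\begin{equation}\label{stair}
A_t\le a\ \Rightarrow\ B_t\ge R(a),\qquad A_t>a\ \Rightarrow\ B_t\le R(a).
\end{equation}

\section{Random shift registers}\label{reg}

From now on $m$ is large. We write $x\lesssim y$ if $x\le2^{C\sqrt m}y$ for a constant $C$; this factor is $\HH^{o(1)}$. A quantity is \emph{negligible} if it is $O(\HH^{-p})$ for every $p$. We denote by $\iota e$ the edge $e$ with its first bit flipped, that is, the other edge with the same head.

\subsection{Segments and coin tosses}

Let $\rho$ be a random register and $r$ a fixed integer. An \emph{exploration} is a string $b_1\cdots b_n$, with $n\le\HH^{2/3}$, made of $r$ blocks of prescribed lengths. Each block starts with $m+1$ fair coins, which spell a uniform edge $e$. It continues with the last bits of $\rho e,\rho^2e,\dots$. If it lists an edge that has already been listed, in this block or an earlier one, it \emph{stops} after that edge and is filled up with fair coins.

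A step from $e$ to $\rho e$ through a vertex not passed through before reveals a new switch, and so it produces a fair coin. Otherwise we call its position \emph{bound}. As in the sequential editing of \cite{ACH}, the string can thus be obtained from independent coins $c_1\cdots c_n$ by overwriting the bound positions. Whether $j$ is bound is decided by the earlier coins.

A \emph{window} is a run of $m$ consecutive positions, or the word written on it. Put $u_j=b_{j-m}\cdots b_{j-1}$. A vertex is passed through at most twice, and it is left by different exits. So the bound positions $j$ have distinct words $u_j$, and for each of them there is $i(j)<j$ with $u_{i(j)}=u_j$ and $b_{i(j)}\ne b_j$.

Let $\zeta$ be the first position that ends an interval of at most $m/10$ positions containing more than $\sqrt m$ bound ones. Put $\zeta=\infty$ if there is none. Let $J$ be a fixed set of positions covered by $q$ intervals of length at most $3m$. For $j\in J$, let $\phi_j$ be a bit determined by $c_1,\dots,c_{j-1}$. The product of $2\cdot\mathbf 1\{c_j=\phi_j\}$ over the unbound $j\in J$ has mean one. If $\zeta>\max J$, at most $40q\sqrt m$ positions of $J$ are bound. Therefore
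\begin{equation}\label{copy}
\PP\bigl(\zeta>\max J,\ c_j=\phi_j\text{ for all unbound }j\in J\bigr)\le2^{40q\sqrt m-|J|}.
\end{equation}
This applies whether it is $b_j$ or $c_j$ that is prescribed.

We now show that
\begin{equation}\label{sparse}
\PP(\zeta<\infty)\text{ is negligible.}
\end{equation}
First consider any closed walk of length $h$ that uses both exits of $v$ vertices. Read its bits from a uniformly random place. The first $m+1$ bits have entropy at most $\log_2h$. A vertex whose exits are used $a,a'\ge1$ times contributes
\[
\frac1h\Bigl(a\log_2\frac{a+a'}a+a'\log_2\frac{a+a'}{a'}\Bigr)\ge\frac2h
\]
to the entropy of a bit given the previous $m$ bits. By stationarity and the chain rule, $2v(m+1)\le h\log_2h$.

Suppose that $\zeta<\infty$, and let $j$ range over the bound positions of the interval that defines $\zeta$. Among the $i(j)$, choose a maximal subset $Q$ with mutual distances greater than $m$. The edges $u_jb_j$ and $u_{i(j)}b_{i(j)}$ lie on $|Q|+1$ walks of length at most $2m+1$. Join these by paths of length $m$. This gives a closed walk of length $O(m|Q|)$ that uses both exits of more than $\sqrt m$ vertices. As $|Q|\le m$, the entropy bound gives $\sqrt m=O(|Q|\log m)$. Hence $|Q|\ge q:=\lceil m^{1/4}\rceil$.

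All the words $u_j$ contain a common word of length $\lceil0.9m\rceil$. This word therefore has $q$ disjoint occurrences before $\zeta$. By \eqref{copy}, the probability of such occurrences is at most $n^q(2^{40\sqrt m}\HH^{-0.9})^{q-1}$. This is negligible, and \eqref{sparse} follows.

We record three consequences.
\begin{enumerate}
\item[(E1)] A given window equals a given word, or another given window, with probability $\lesssim1/\HH$.
\item[(E2)] The probability that some block stops is $\lesssim n/\HH$.
\item[(E3)] Except with negligible probability, the number of bound positions is $\lesssim1+n^2/\HH$, simultaneously for all starting edges.
\end{enumerate}
(E1) follows from \eqref{copy} and \eqref{sparse}. For (E2), the first repeated edge must be the starting edge of a block, since $\rho$ is injective. For (E3), take $q=\lceil m^2+6\cdot2^{40\sqrt m}n^2/\HH\rceil$. Among more than $(m+1)q$ bound positions there are $q$ whose windows $u_j$ are disjoint, and each of these windows repeats an earlier one. On $\{\zeta=\infty\}$ this has probability at most $\binom nq(2^{40\sqrt m}n/\HH)^q\le2^{-q}$. A union bound over the $(2\HH)^r$ choices of starting edges keeps the probability negligible.

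\subsection{Odd states of an almost invariant set}

Call $\rho$ \emph{regular} if every almost invariant set $S$ satisfies
\begin{equation}\label{regular}
\Bigl|\odd(S)-h\Bigl(1-\frac h{2\HH}\Bigr)\Bigr|\le\HH^{-0.03}h+\HH^{0.03},\qquad h=\min(|S|,|S^c|).
\end{equation}
We show that a random register is regular with probability $1-O(\HH^{-0.009})$. We may assume $h=|S|$. Since $\odd(\rho S)=|S|-|S\cap\iota S|$ differs from $\odd(S)$ by at most $4$, it is enough to estimate $|S\cap\iota S|$.

\smallskip\noindent\emph{Small sets.}
By (E1), a uniform edge lies on a cycle of a given length $d\le\HH^{0.6}$ with probability $\lesssim1/\HH$. So the expected number of cycles of length $d$ is $\lesssim1/d$. With probability $1-O(\HH^{-0.009})$ there are then at most $\HH^{0.01}$ cycles of length at most $\sqrt\HH$. In that case $S$ splits into $O(h/\sqrt\HH+\HH^{0.01})$ segments of at most $\lceil\sqrt\HH\rceil$ edges each.

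When one or two of these segments are explored, each pair $\{e,\iota e\}$ in them produces a bound position, unless it contains the last edge of a segment. Applying (E3) to all pairs of segments, we get
\begin{equation}\label{small}
|S\cap\iota S|\lesssim h^2/\HH+\HH^{0.02}.
\end{equation}

\smallskip\noindent\emph{Large sets.}
Let $L=\lceil\HH^{0.6}\rceil$, and let $M(e,e')$ count the pairs $0\le i,j<L$ with $\rho^je'=\iota\rho^ie$. For every $\rho$, the mean of $M$ over all pairs of edges is $\bar M=L^2/2\HH$. Since $|\rho^iS\,\triangle\,S|\le4i$,
\begin{equation}\label{cut}
|S\cap\iota S|-\frac{h^2}{2\HH}=\frac1{L^2}\sum_{e,e'\in S}\bigl(M(e,e')-\bar M\bigr)+O(L).
\end{equation}

Explore two blocks of $L$ edges each, starting at uniform edges $e$ and $e'$. Let $\tilde M$ count the pairs of positions $(i,j)$ such that
\[
c_{j-m}\cdots c_j=\iota(b_{i-m}\cdots b_i),
\]
where $[i-m,i]$ lies in the first block and $[j-m,j]$ in the second. Condition on a first block that does not stop. Then $\tilde M$ is a sum of $L$ indicators, one for each $j$, which are independent at distances greater than $m$. Its mean is $\bar M$ and its variance is at most $(2m+1)\bar M$.

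If no block stops, then $M\ge\tilde M$ unless some counted pair has a bound position in $[j-m,j]$. Let $j'$ be the first such position, and put $i'=i(j')$ and $l=j'-j+m$. By (E1), overlapping windows coincide somewhere with probability $\lesssim L/\HH$, so we may assume $i'\le j'-m$. Three disjoint sets of positions are now prescribed by earlier coins.
\begin{itemize}
\item The $m$ bits on $[j'-m,j')$ copy those on $[i'-m,i')$.
\item The $m+1-l$ coins on $[j',j]$ are determined by the first block.
\item The bits on $[i'-l,i')$ equal those on $[i-m,i-m+l)$, with the first one flipped. If $l\ge1$, the flip forces these intervals to be different. The later one gives $l$ prescribed positions, all before $j'-m$.
\end{itemize}
There are $2m+1$ prescribed positions and $O(mL^3)$ choices of $(i,j,i',j')$. By \eqref{copy}, this case has probability $\lesssim L^3/\HH^2$. Altogether,
\[
\EE|M-\bar M|=2\,\EE(\bar M-M)_+\lesssim\sqrt{\bar M}+\bar M\HH^{-0.2}\lesssim\bar M\HH^{-0.1}.
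\]
By Markov's inequality, with probability $1-O(\HH^{-0.01})$ the right side of \eqref{cut} is $O(\HH^{0.92})$ for all almost invariant $S$ at once. This gives \eqref{regular} for $h\ge\HH^{0.96}$, and \eqref{small} gives it for smaller $h$.

\subsection{Cycles missed by an independent register}

Let $\rho$ and $\rho'$ be independent random registers, and let $e'$ be an independent uniform edge. Let $x_a$ be the tail of $\rho'^ae'$, and define $T$ and $R$ for the cycles of $\rho$ by \eqref{defR}. This is the situation of Section \ref{walk}, because $e_{k+1}$ is uniform. Put $\ell_*=\lceil\HH^{0.51}\rceil$.

Fix $r$, and take integers $2m\le d_i\le\ell_*$ and $0\le a_i\le\ell_*$ for $1\le i\le r$. We claim that the expected number of $r$-tuples of distinct cycles with $|C_i|=d_i$ and $T(C_i)>a_i$ is
\begin{equation}\label{moment}
\frac{\exp(-\sum_ia_id_i/2\HH)+O(\HH^{-0.46})}{d_1\cdots d_r}.
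\end{equation}
To prove it, explore $\rho$ with blocks of $d_1,\dots,d_r$ bits and read each block cyclically. Block $i$ then has $d_i$ \emph{cyclic windows}, some of which wrap around.

\smallskip\noindent\emph{Avoidance.}
Let $\mathcal A$ be the event that, for each $i$, no cyclic window of block $i$ is among $x_0,\dots,x_{a_i}$. Explore $\rho'$ from $e'$ with one block of $\ell_*+m+1$ bits. By (E2), it stops with probability $O(\HH^{-0.48})$.

Call a window of either string \emph{spoiled} if it wraps around or contains a bound position. By (E3) there are $\lesssim\HH^{0.02}$ spoiled windows, except with negligible probability. The two strings are independent. So by \eqref{copy}, a spoiled window of one string equals some window of the other with probability $\lesssim\HH^{0.02}\ell_*/\HH$. This holds whether the windows are read in bits or in coins. At this cost, we may replace both strings by their coins and discard the wrapping windows.

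A common window of the two coin strings extends backwards either to a mismatch or to the beginning of a block. The second case has probability $O(\ell_*/\HH)$. In the first case, an edge of block $i$ is the image under $\iota$ of one of the first $a_i$ edges of the other string. There are $\sum_ia_i(d_i-m)$ events of this kind, each of probability $1/2\HH$, and each shares coins with $O(m\ell_*)$ others.

Any two of these events have joint probability at most $(2\HH)^{-2}$. If their shifts differ, their equations form a forest and are independent. If the shifts agree, the events use disjoint coins or contradict each other at a flipped bit. We now apply the Chen--Stein bound \cite[Theorem 1]{AGG}. It says that the probability that no event occurs is $\exp(-\sum_\alpha p_\alpha)$, up to an error of at most $\sum p_\alpha p_\beta+\sum_{\alpha\ne\beta}p_{\alpha\beta}$. Here $p_\alpha$ and $p_{\alpha\beta}$ are the single and joint probabilities, and both error sums run over the pairs that share coins. The error is $O(m\ell_*^3/\HH^2)$, and therefore
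\begin{equation}\label{avoid}
\PP(\mathcal A)=\exp\Bigl(-\sum_ia_id_i/2\HH\Bigr)+O(\HH^{-0.46}).
\end{equation}
The same formula holds if the wrapping windows are left out of $\mathcal A$.

\smallskip\noindent\emph{Closing the cycles.}
Let $\mathcal C$ be the event that the starting edges lie on distinct cycles of lengths $d_1,\dots,d_r$. On $\mathcal C$, the cyclic windows are the vertices of these cycles. To close block $i$, the register must take $m+1$ further steps. They pass through the last window, the wrapping windows and the first window, which we call \emph{closing windows}. The exploration is \emph{clean} if no block stops and each closing window differs from all the other cyclic windows. Given a clean exploration, $\mathcal C$ prescribes $r(m+1)$ new switches, so its conditional probability is exactly $(2\HH)^{-r}$.

Two disjoint cyclic windows agree with probability $\lesssim1/\HH$. For two overlapping ones the bound is $\lesssim\HH^{-1/2}$, because each position occurs in at most two of the $m$ equations. Only $O(m^2)$ overlapping pairs involve a closing window. So the exploration fails to be clean with probability $\lesssim\HH^{-0.49}$.

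We must also bound the probability of $\mathcal C$ when the exploration is not clean. Apply \eqref{sparse} to the $r$ explorations that go all the way around the cycles, each with a different cycle last. They show that on $\mathcal C$, outside a negligible event, only $O(\sqrt m)$ closing windows coincide with another cyclic window. This last property is decided by the original exploration. When it holds, $\mathcal C$ still prescribes $r(m+1)-O(\sqrt m)$ new switches. So for every event $\mathcal B$ decided by the original exploration and $(\rho',e')$,
\begin{equation}\label{close}
\PP(\mathcal C\cap\mathcal B)\lesssim\HH^{-r}\PP(\mathcal B)+\text{a negligible term}.
\end{equation}
This argument only needs $2m\le d_i\le\HH^{0.6}$. Taking for $\mathcal B$ the event of not being clean, we obtain
\[
\PP(\mathcal C\cap\mathcal A)=(2\HH)^{-r}\bigl(\PP(\mathcal A)+O(\HH^{-0.48})\bigr).
\]
We multiply by $(2\HH)^r/(d_1\cdots d_r)$ and use \eqref{avoid}. This proves \eqref{moment}.

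\subsection{The law of the missed length}

Let $a_*=\lceil\HH^{0.495}\rceil$. By \eqref{avoid}, the windows in the first $\ell_*$ bits of a block avoid $x_0,\dots,x_{a_*}$ with probability $O(\HH^{-0.46})$. Consider the cycles with $T>a_*$. By \eqref{close}, the expected number of them with a given length $d\in(\ell_*,\HH^{0.6}]$ is $\lesssim\HH^{-0.46}/d$. The expected number longer than $\HH^{0.6}$ is $O(\HH\cdot\HH^{-0.6}\cdot\HH^{-0.46})$. So with probability $1-O(\HH^{-0.05})$, no cycle longer than $\ell_*$ contributes to $R(a)$ for any $a\ge a_*$.

For $a_*\le a\le\ell_*$, the other cycles contribute at most $3\HH/a$ in expectation. This follows from \eqref{moment}, and from the bound $\lesssim1/d$ for the number of cycles of length $d<2m$. Hence
\begin{equation}\label{upper}
\PP(R(a)>a)\le3\HH/a^2+O(\HH^{-0.05}),\qquad a_*\le a\le\ell_* .
\end{equation}

For $2m\le a\le\sqrt\HH$, count the cycles with $a<|C|\le\sqrt\HH$ and $T(C)>a$. By \eqref{moment}, the $r$th factorial moment of this count is $\nu^r+O(\HH^{-0.4})$, where
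\[
\nu=\sum_{a<d\le\sqrt\HH}\frac{\exp(-ad/2\HH)}d\ge\frac12\log\frac{\sqrt\HH}a-1 .
\]
Its sixth moment about $\nu$ is therefore that of a Poisson variable, up to $o(1)$, and so it is $O(1+\nu^3)$. The count vanishes when $R(a)\le a$. Thus
\begin{equation}\label{lower}
\PP(R(a)\le a)=O\bigl((1+\log(\sqrt\HH/a))^{-3}\bigr),\qquad 2m\le a\le\sqrt\HH .
\end{equation}

Next consider the points $(T(C),|C|)/\sqrt{2\HH}$. By \eqref{moment} and the method of moments, their counts in boxes $(\theta_1,\theta_2]\times(\ell_1,\ell_2]$, with $0<\theta_1<\theta_2\le\infty$ and $0<\ell_1<\ell_2<\infty$, converge jointly. The limit is the Poisson process with intensity $\exp(-\theta\ell)\,d\theta\,d\ell$, which is also used to couple random permutations in \cite{ABT}.

Let $\hat R(\theta)=R(\lfloor\theta\sqrt{2\HH}\rfloor)/\sqrt{2\HH}$. Cycles shorter than $\varepsilon\sqrt{2\HH}$ contribute at most $\varepsilon+o(1)$ to its mean. Those with length between $K\sqrt{2\HH}$ and $\ell_*$ contribute at most $\exp(-K\theta)/\theta+o(1)$. So the finite-dimensional laws of $\hat R$ converge to those of $\mathbf R$, where $\mathbf R(\theta)$ is the sum of the second coordinates of the limit points whose first coordinate exceeds $\theta$.

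For $\theta<\theta'$, the increment $\mathbf R(\theta)-\mathbf R(\theta')$ is independent of the values of $\mathbf R$ on $[\theta',\infty)$. Moreover,
\[
\EE\exp(-z\mathbf R(\theta))=\exp\Bigl(-\int_0^\infty(1-e^{-z\ell})e^{-\theta\ell}\,\frac{d\ell}\ell\Bigr)=\frac\theta{\theta+z},
\]
so $\mathbf R(\theta)$ is exponential with rate $\theta$. These two properties determine the law of $\mathbf R$. The record process of $\Pi$ has them as well. Indeed, given the height of the lowest point with $x\le\theta'$, its abscissa is uniform and the points above it form a new Poisson process. We may therefore take
\begin{equation}\label{record}
\mathbf R(\theta)=\min\{y:(x,y)\in\Pi,\ x\le\theta\}.
\end{equation}

\section{From the registers to the FSMG}\label{back}

\subsection{Distribution of the number of odd states}

Fix $k\ge1$ and write $t=2\HH k+s$, with $|s|\le\HH$. None of the estimates below depends on $k$. Put
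\[
F_t=\sum_e|f_t(e)-k|=\sum_{j>k}|S_j|+\sum_{j\le k}|S_j^c| .
\]
The first sum on the right increases with $t$, the second decreases, and their difference is $s$. Let $D_k$ be their common value at $s=0$, and let $D_0=0$. Then
\begin{equation}\label{F}
\max(|s|,D_k)\le F_t\le|s|+2D_k,\qquad n_o(t)\le F_t .
\end{equation}
By \eqref{det}, each sum has at most $m+1$ nonzero terms, the largest being $A_t$ and $B_t$ respectively. At $s=0$ this gives
\[
\max(A_t,B_t)\le D_k\le(m+1)\min(A_t,B_t).
\]

Let $\mathcal G$ be the event that the following all hold:
\begin{itemize}
\item $\rho_k$ and $\rho_{k+1}$ are regular;
\item $x_1,\dots,x_{\ell_*}$ differ from $\mu_0$;
\item $D_{k-1},D_k,D_{k+1}\le\HH^{0.52}$ and $D_k\ge\HH^{1/4}$.
\end{itemize}
The second condition fails with probability $O(\HH^{-0.48})$, by (E1). When it holds, \eqref{stair} shows that $R(a)\le a$ implies $\min(A_t,B_t)\le a$, and that $R(a)>a$ implies $\max(A_t,B_t)>a$, for all $a\le\ell_*$. We use \eqref{upper} with $a=\ell_*$, also at the neighbouring levels, and \eqref{lower} with $a=\lceil\HH^{1/4}\rceil$. The result is
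\begin{equation}\label{good}
\PP(\mathcal G)=1-O(m^{-3}).
\end{equation}

Assume that $\mathcal G$ holds. For $s\ge0$, monotonicity gives $\sum_{j\le k}|S_j^c|\le D_k$ and $\sum_{j\ge k+2}|S_j|\le D_{k+1}$. By \eqref{sumlevels},
\[
|S_{k+1}|=s+O(\HH^{0.52}),\qquad n_o(t)=\odd(S_{k+1})+O(\HH^{0.52}).
\]
For $s\le0$ the same holds with $S_k^c$ and $|s|$ in place of $S_{k+1}$ and $s$. Regularity now yields
\begin{equation}\label{arch}
n_o(t)=|s|\Bigl(1-\frac{|s|}{2\HH}\Bigr)\bigl(1+O(\HH^{-0.03})\bigr),\qquad\HH^{0.6}\le|s|\le\HH .
\end{equation}
For smaller $|s|$ we have $n_o(t)=O(\HH^{0.6})$ by \eqref{F}. Since $|s|(1-|s|/2\HH)=2\HH\tau(1-\tau)$, this proves the first assertion of (ii).

The even appearances are exactly the rounds in which $n_o$ decreases. Upward and downward crossings between $n-1$ and $n$ alternate. So, with $\hat n(t)=\max(n_o(t),n_o(t+1))$,
\begin{equation}\label{cross}
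p_{\rm even}(n)=\lim_{t_1\to\infty}\frac1{t_1}\sum_{t<t_1}\PP(\hat n(t)=n),\qquad
\Omega=\frac12\sum_np_{\rm even}(n)\,w(n).
\end{equation}
The limit law of $n_o/\HH$ under $p_{\rm even}$ is therefore that of $2U(1-U)$, with $U$ uniform on $(0,1)$. Its distribution function is $1-\sqrt{1-2x}$, which completes the proof of (ii).

\subsection{Near resets}

Now let $|s|\le\HH^{0.6}$, still on $\mathcal G$, so that $F_t=O(\HH^{0.6})$. If an edge lies in $S_{k+2}$, both exits of its tail lie in $S_{k+1}$. Hence $|S_{k+2}|\le A_t-\odd(S_{k+1})$. In the same way $|S_{k-1}^c|\le B_t-\odd(S_k)$ when $k\ge2$. By regularity, both differences are $O(\HH^{-0.03}F_t+\HH^{0.03})$. Only $O(m)$ levels contribute, and $F_t\ge\HH^{1/4}$. It follows that
\begin{equation}\label{two}
\begin{gathered}
n_o(t)=F_t+O(\HH^{-0.02}F_t),\\
A_t+B_t=F_t+O(\HH^{-0.02}F_t),\qquad A_t-B_t=s+O(\HH^{-0.02}F_t).
\end{gathered}
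\end{equation}
In particular, at $s=0$ both $A_t$ and $B_t$ equal $(1+o(1))D_k$. So on $\mathcal G$, for $a\le\ell_*$, $R(a)\le a$ implies $D_k\le2a$, and $R(a)>a$ implies $D_k>a$. On $\mathcal G$ we also have $|\log(D_k/\sqrt\HH)|\le m$. Integrating the tails \eqref{upper} and \eqref{lower}, we get
\begin{equation}\label{UI}
\EE\bigl[\log^2(D_k/\sqrt\HH);\,\mathcal G\bigr]=O(1).
\end{equation}

We pass to the scale $\sqrt{2\HH}$. Fix real numbers $s$ and $z>|s|$, and put $t=2\HH k+\lfloor s\sqrt{2\HH}\rfloor$. Let $\hat A=A_t/\sqrt{2\HH}$ and $\hat B=B_t/\sqrt{2\HH}$. By \eqref{F} and \eqref{UI}, the variables $F_t/\sqrt{2\HH}$ are tight. So \eqref{two} gives, in probability,
\[
\hat A-\hat B=s+o(1),\qquad n_o(t)/\sqrt{2\HH}=2\hat A-s+o(1).
\]

Put $\theta=(z+s)/2$ and $\beta=(z-s)/2$, and fix $\varepsilon>0$. If $\hat R(\theta)>\beta+\varepsilon$ and $\hat A\le\theta$, then \eqref{stair} gives $\hat A-\hat B<s-\varepsilon$. If $\hat R(\theta)<\beta-\varepsilon$ and $\hat A>\theta$, it gives $\hat A-\hat B>s+\varepsilon$. Both cases have vanishing probability, and $\mathbf R(\theta)$ has a continuous law. Hence the events $\{2\hat A-s>z\}$ and $\{\hat R(\theta)>\beta\}$ differ with probability $o(1)$.

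By \eqref{record}, the event $\{\mathbf R(\theta)>\beta\}$ says that $\Pi$ has no point in $(0,\theta]\times(0,\beta]$. This is the event $\{Y(s)>z\}$, and so
\begin{equation}\label{lawY}
\PP(Y(s)>z)=\exp\bigl(-(z^2-s^2)/4\bigr),\qquad z\ge|s|.
\end{equation}
The argument applies jointly to finitely many pairs $(s,z)$, which gives convergence of the finite-dimensional laws. Tightness holds because $n_o$ changes by one in each round. This proves (iii).

\subsection{Analytic calculation of the variance}

Let
\[
W_k=\sum_{-\HH\le s<\HH}\pi\,w\bigl(\hat n(2\HH k+s)\bigr).
\]
By \eqref{cross}, $4\pi\HH\,\Omega$ is the Ces\`aro limit of $\EE W_k$. Recall that $\pi w(n)=1/n+O(1/n^2)$. From \eqref{det} we have $\hat n\ge\max\bigl(1,|s|/(3m+3)\bigr)$, so $W_k=O(m^2)$ always. By \eqref{good}, the complement of $\mathcal G$ contributes $o(1)$ to $\EE W_k$.

On $\mathcal G$, we may replace $\pi w(\hat n)$ by $1/\bigl(|s|(1-|s|/2\HH)\bigr)$ for $|s|\ge\HH^{0.6}$, and by $1/F_t$ for smaller $|s|$. By \eqref{arch} and \eqref{two} the relative errors are $O(\HH^{-0.02})$, so the total error is $o(1)$. Fix a large $K$ and split the sum into three ranges.

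The range $|s|\ge\HH^{0.6}$ contributes
\[
2\int_{\HH^{0.6}}^{\HH}\frac{ds}{s(1-s/2\HH)}+o(1)=2\log\frac{2\HH}{\HH^{0.6}}+o(1).
\]

By \eqref{F}, the range $K\sqrt{2\HH}<|s|<\HH^{0.6}$ contributes
\[
2\log\frac{\HH^{0.6}}{K\sqrt{2\HH}}+o(1)+O\Bigl(\log\Bigl(1+\frac{2D_k}{K\sqrt{2\HH}}\Bigr)\Bigr).
\]
By \eqref{UI}, the mean of the last term on $\mathcal G$ tends to zero as $K\to\infty$, uniformly in $m$ and $k$. The main terms of these two ranges add up to $\log2\HH-2\log K$.

By (iii), the sum over $|s|\le K\sqrt{2\HH}$ converges in law to $\int_{-K}^Kds/Y(s)$. By \eqref{F}, it is $O\bigl(1+\log_+(K\sqrt{2\HH}/D_k)\bigr)$, which is bounded in $L^2$ on $\mathcal G$ by \eqref{UI}. So its mean converges too. We use \eqref{lawY} and substitute $z=2\sqrt p\cosh\varphi$, $s=2\sqrt p\sinh\varphi$, with Jacobian $2$:
\begin{align*}
\EE\int_{-K}^K\frac{ds}{Y(s)}
&=\frac12\int_{-K}^K\int_{|s|}^\infty e^{-(z^2-s^2)/4}\,dz\,ds\\
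&=2\int_0^\infty e^{-p}\operatorname{arsinh}\frac K{2\sqrt p}\,dp .
\end{align*}
As $K\to\infty$, this equals
\[
2\log K-\int_0^\infty e^{-p}\log p\,dp+o(1)=2\log K+\gamma+o(1).
\]
We add the three ranges, let $m\to\infty$, and then let $K\to\infty$. The outcome is
\[
\EE W_k=\log2\HH+\gamma+o(1),
\]
uniformly in $k$. Together with \eqref{sigma}, this proves (iv).

\section{Conclusions}

Under the standard updating rule, the $FSMG$ runs through the cycles of a sequence of independent shift registers. Each register is traversed almost completely in $2\HH$ rounds. The cycles that it misses have total length of order $\sqrt\HH$, and they are recovered when the next register runs into them. This mechanism gives the parabolic profile of $n_o$, the Poisson limit near the resets, and the first two terms of the variance.

By (iv), the variance of the $FSMG$ is asymptotically $\frac14\log\HH$ times its value under the random rule, and one half of its value under the periodic rule. The result can also be stated in terms of the effective memory $m'$ of \cite{HL}, defined by equating $\log2^{m'}+\gamma$ with the mean sum of $1/n_o$ over the even appearances in a period. The last calculation applies equally with $1/n$ in place of $\pi w(n)$. In the long run it gives
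\[
2^{m'}\sim e^{-\gamma/2}\sqrt{2\HH},
\]
so the effective memory of the $FSMG$ is asymptotically half of its real memory.

In the ordinary $MG$ a fixed random population decides the outcomes, and those on odd appearances are not independent fair coins. The decomposition into levels is deterministic and remains valid as long as the period two dynamics is not broken. The registers, however, are no longer independent, and we have not determined whether the same limits hold in that case.

\end{document}
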